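\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sv}{\mathsf v}
\title{NEXP-Hardness of Dissipation Estimates in Exponentially Stable Quadratic Systems\\of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Estimating the maximum retained energy fraction of a quadratic system with energy-conserving nonlinearity and positive diagonal damping is NEXP-hard at every fixed additive error below $1/2$, when the coefficients and the horizon are written in binary. This holds in one fixed, sufficiently large dimension, although the energy itself certifies global exponential stability. The associated gap problem is NEXP-complete, and every deterministic estimator needs exponential time, without any complexity assumption. For the energy-halving time and the least dissipated fraction, the damping rates give an approximation factor $2\sqrt\kappa$, where $\kappa$ is the ratio of the largest rate to the smallest. The factor $\kappa^{1/2-\epsilon}$ is NEXP-hard for every fixed $0<\epsilon<1/2$. With a unary horizon and bounded coefficients, the gap problem is NP-complete in the same dimension. The previous lower bound was NP-hardness in growing dimension, with polynomial factors. For the partially damped family behind that bound, in growing dimension, approximating the distance to loss of stability within a doubly exponential factor is $\exists\R$-hard.
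\end{abstract}

\section{Introduction}
In many low-order flow models, quadratic terms move energy between modes and linear terms remove it \cite{kaptanoglu}. We study the \emph{damped systems}
\begin{equation}\label{eq:class}
 \dot z=\mathcal B(z)-\Delta z,\qquad z^\top\mathcal B(z)\equiv0,
\end{equation}
where $z\in\R^N$, the map $\mathcal B$ is homogeneous quadratic, and $\Delta$ is diagonal with entries $\delta_i>0$. Their stability is evident, because $E=\|z\|^2/2$ satisfies $\dot E=-\sum_i\delta_iz_i^2$.

The speed of decay is less evident. Let $M_T$ be the maximum of $\|z(T)\|^2$ over all initial states with $\|z(0)\|=1$. The least dissipated fraction is $1-M_T$, and the halving time is $T_{1/2}=\inf\{t\ge0:M_t\le1/2\}$. We determine how hard these quantities are to estimate, and whether fixing the number of modes helps.

\subsection{Related work}
The closest result is due to Bhattacharjee \cite[Thms.~14, 16, 17]{source}. For globally asymptotically stable (GAS) quadratic systems supplied with Lyapunov certificates, it shows that estimating $M_T$ within any fixed error below $1/2$ is NP-hard. The same holds for polynomial-factor approximation of $T_{1/2}$, of $1-M_T$ and of a coefficient distance to loss of GAS. The dimension grows with the input there, and no matching upper bound is given. We reuse the energy-exchange coupling of \cite{source}, this time to attract trajectories to an invariant cone. Convex upper bounds on quantities such as $M_T$ are developed in \cite{fantuzzi}.

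Stability itself is undecidable for polynomial fields \cite{korda,shevchenko}, whereas it is given in our inputs. Prediction from a prescribed initial state is PSPACE-complete for Lipschitz fields \cite{kawamura}, and for a fixed polynomial field under a robustness promise \cite{bournez}. Time-bounded reachability is NEXP-complete for certain hybrid automata \cite{brihaye}. Bournez, Cohen and Wurm \cite{bcw} prove NP- and NEXP-completeness, for unary and binary horizons respectively, for discretized piecewise-affine neural ODEs in dimension five. These last two models have piecewise updates and a designated initial region. Our flows are analytic, and every unit initial state must be controlled.

Several ingredients have earlier sources. Storing stacks in real numbers is classical \cite{moore,siegelmann}, and our nondeterministic choices come from Smale's horseshoe \cite{smale}. Liu \cite{liu} simulates machines by analytic continuation along loops. Cardona, Miranda and Peralta-Salas \cite{cardona} obtain Turing complete polynomial fields on spheres by compactification and a time change. Following Tao's work on energy-conserving quadratic systems \cite{tao}, Torres de Lizaur \cite{torres} embeds trigonometric fields on tori into such systems through their Fourier modes. We use this embedding. It describes the motion on an invariant torus, so the other initial states require a separate argument.

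\subsection{Contributions}
We raise the lower bound for $M_T$ from NP to NEXP, in one fixed dimension and with a binary horizon, and we prove a matching upper bound for the gap problem (Theorem~\ref{thm:main}). An unconditional exponential bound on running time follows. The hard systems have the form \eqref{eq:class}, so they belong to every certified class in \cite[Thm.~17]{source}.

For $T_{1/2}$ and $1-M_T$, the inapproximability factor rises from polynomial to exponential. In terms of the damping ratio $\kappa$, we find the exact exponent: $2\sqrt\kappa$ is easy and $\kappa^{1/2-\epsilon}$ is NEXP-hard.

The dimension comes from Weierstrass approximation, and we do not compute it. Our systems also contain rotation terms that are absent from the special family of \cite{source}. For that family, in growing dimension, we separately prove $\exists\R$-hardness of doubly exponential approximation for the distance to loss of GAS and for $T_{1/2}$ (Theorem~\ref{thm:distance}).

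\subsection{Preliminaries and notation}
Unmarked norms are Euclidean, $D$ denotes the Jacobian, $\C$ is identified with $\R^2$, and $\T=\R/2\pi\mathbb Z$. We put $\delta_-=\min_i\delta_i$, $\delta_+=\max_i\delta_i$ and $\kappa=\delta_+/\delta_-$.

Inputs list every component of the field. Numbers are rational and binary unless stated otherwise, and $\mathcal L$ is the input length. NEXP is nondeterministic time $2^{\operatorname{poly}(\mathcal L)}$. The class $\exists\R$ contains the problems that reduce in polynomial time to real polynomial feasibility. The \emph{gap problem} for $0<\beta_0<\beta_1<1$ is to distinguish $M_T\ge\beta_1$ from $M_T\le\beta_0$. An $\alpha$-approximation of a positive number is correct up to multiplication or division by $\alpha$. An estimation task is hard for a class if each language in the class maps, in polynomial time, to an instance and a threshold such that comparing any valid estimate with the threshold decides membership.

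A \emph{program} is a finite directed graph with a start vertex and a final vertex. Each vertex pushes or pops a specified letter of $\{1,\dots,A\}$, $A\ge3$, on one of two stacks. A pop is legal only if that letter is on top. Initially the first stack holds a word $\mathbf a=a_1\cdots a_n$ over $\{1,2,3\}$, with $a_1$ on top, and the second stack is empty. The program accepts in $t$ steps if some walk of $t$ vertices from start to final is legal. With the letter $3$ as an end marker, programs simulate one-tape nondeterministic Turing machines with constant slowdown \cite{hopcroft}.

In Sections~\ref{sec:torus} and~\ref{sec:exchange} one program is fixed. The positive constants $c,C$ depend only on it and may change between occurrences.

\section{Energy bounds and membership in NEXP}
We begin with the estimates that ignore the nonlinearity.

\begin{lem}\label{lem:trivial}
Every damped system is forward complete and globally exponentially stable. The function $M_t$ is nonincreasing, and
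\begin{equation}\label{eq:trivial}
 e^{-2\delta_+t}\le M_t\le e^{-2\delta_-t}.
\end{equation}
Both $T_{1/2}$ and $1-M_T$, for $T>0$, have polynomial-time $2\sqrt\kappa$-approximations.
\end{lem}
\begin{pf}
The inequalities $-2\delta_+E\le\dot E\le-2\delta_-E$ give the dynamical claims. They place $T_{1/2}$ between $\ln2/(2\delta_+)$ and $\ln2/(2\delta_-)$. They also place $1-M_T$ in an interval whose endpoints have ratio at most $\kappa$, since $1-e^{-t}$ is concave. In each case we output the geometric mean of the endpoints, evaluated within a factor of two.
\end{pf}

A nondeterministic algorithm can do better by guessing the initial state. Appendix~\ref{app:upper} proves the following bound.

\begin{lem}[Upper bound]\label{lem:upper}
Let $H\ge1$ be an integer bounding the sum of the absolute values of the coefficients in \eqref{eq:class}. The gap problem is solvable in nondeterministic time polynomial in $\mathcal L$ and $HT$, even if $N,\beta_0,\beta_1$ are part of the input. In particular, it belongs to NEXP.
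\end{lem}

\section{Exact stack computation on a torus}\label{sec:torus}
An exponentially long computation may store exponentially many letters, so a fixed error per operation would destroy it. We perform the operations by monodromy. This depends only on the homotopy class of a loop and therefore survives polynomial approximation exactly.

For $\mu\in[0,1]$, consider the complex equation
\begin{equation}\label{eq:fuchs}
 \frac{ds}{d\zeta}=\frac{is}{\zeta}+\varphi(\zeta),\qquad
 \varphi(\zeta)=\frac1{\zeta-1}+\frac{\mu}{\zeta+1}.
\end{equation}
In the unit disc, $\varphi=\sum_{k\ge0}\varphi_k\zeta^k$ with $|\varphi_k|\le2$, and $s_*=\sum_{k\ge1}\varphi_{k-1}\zeta^k/(k-i)$ is a solution. On $\mathbb D=\{|\zeta-1/2|\le1/4\}$, every solution has the form
\begin{equation}\label{eq:register}
 s=s_*(\zeta)+2\pi i\,\sigma\,\zeta^{i},
\end{equation}
with the principal branch of $\zeta^i$. We call the constant $\sigma\in\C$ the \emph{register value} of $(\zeta,s)$. There are constants $R_1$ and $R_2\ge A+1$ such that, for all $\zeta\in\mathbb D$ and $\mu\in[0,1]$,
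\begin{equation}\label{eq:radii}
 \begin{aligned}
 |\sigma|\le A+1&\ \Longrightarrow\ |s|\le R_1,\\
 |s|\le R_1+1&\ \Longrightarrow\ |\sigma|\le R_2.
 \end{aligned}
\end{equation}

\begin{lem}[Monodromy]\label{lem:monodromy}
Each of the \emph{elementary maps}
\[
 \sigma\mapsto\sigma,\quad e^{\pm2\pi}\sigma,\quad\sigma\pm1,\quad\sigma+e^\pi\mu
\]
is obtained by continuing solutions of \eqref{eq:fuchs} along a loop based at $1/2$. The loops do not depend on $\mu$ and stay at distance at least $1/2$ from $\{0,1,-1\}$.
\end{lem}
\begin{pf}
The counterclockwise circle $|\zeta|=1/2$ fixes $s_*$ and multiplies $\zeta^i$ by $e^{-2\pi}$. Since $(\zeta^{-i}s)'=\zeta^{-i}\varphi$, the counterclockwise circle $|\zeta-1|=1/2$ increases $\zeta^{-i}s$ by $2\pi i$, so it adds $1$ to $\sigma$. For the last map, follow the upper half of $|\zeta|=1/2$, go counterclockwise around $|\zeta+1|=1/2$, and return. The residue of $\zeta^{-i}\varphi$ at $-1=e^{i\pi}$ is $e^\pi\mu$. Reversed and constant loops give the remaining maps.
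\end{pf}

Fix an integer $m\ge1$ with $\Lambda:=e^{-2\pi m}\le1/(4R_2)$. A value $\sigma$ \emph{encodes} the empty word if $|\sigma|\le1/4$. It encodes $a\mathbf b$ if $\sigma=a+\Lambda\sigma'$ and $\sigma'$ encodes $\mathbf b$. By induction, an encoding has modulus at most $A+1/4$. It lies within $1/4$ of its top letter, read as $0$ for the empty word.

We implement a push of $a$ by $\sigma\mapsto\Lambda\sigma+a$ and a pop by $\sigma\mapsto(\sigma-a)/\Lambda$. Each is a chain of $m+a$ elementary maps. Legal instructions preserve encodings, and all intermediate values have modulus at most $A+1$. An illegal pop produces modulus at least $3/(4\Lambda)>R_2$.

The \emph{control graph} replaces each program vertex by its chain, acting on the appropriate one of two registers. It has three further vertices:
\begin{itemize}
\item $\mathsf r$ multiplies both registers by $e^{-2\pi}$;
\item $\mathsf l$ adds $e^\pi\mu$ to the first register;
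\item $\mathsf a$ does nothing.
\end{itemize}
The added edges are $\mathsf r\to\mathsf r$, $\mathsf r\to\mathsf l$, $\mathsf l\to{}$start, final${}\to\mathsf a$, $\mathsf a\to\mathsf a$ and $\mathsf a\to\mathsf r$. From $\mathbf a$ we compute in polynomial time a dyadic number $\mu(\mathbf a)\in[0,1]$, with $O(n)$ bits, such that
\begin{equation}\label{eq:mu}
 \Bigl|e^\pi\mu(\mathbf a)-\sum_{j=1}^na_j\Lambda^{j-1}\Bigr|\le\Lambda^n/8.
\end{equation}

Arbitrary initial register values could sustain a meaningless computation forever. A slow clock, of rate $\nu>0$, prevents this by forcing resets. A \emph{run} is a sequence $(\sv_k,\chi_k,\sigma_k)$ in which $(\sv_k)$ is a walk in the control graph, $\chi_{k+1}=\chi_k+2\pi\nu$ in $\T$, and $\sigma_{k+1}\in\C^2$ is the image of $\sigma_k$ under the maps at $\sv_k$. It is \emph{tight} if $\|\sigma_k\|_\infty\le A+1$ and
\begin{equation}\label{eq:tight}
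 \begin{aligned}
 \sv_k\ne\mathsf r&\ \Longrightarrow\ \cos\chi_k\le1/4,\\
 \sv_k\ne\mathsf a&\ \Longrightarrow\ \cos\chi_k\ge-1/4.
 \end{aligned}
\end{equation}
It is \emph{loose} if $\|\sigma_k\|_\infty\le R_2$ and \eqref{eq:tight} holds with the weaker conclusions $\cos\chi_k<1/2$ and $\cos\chi_k>-1/2$.

\begin{lem}[Runs]\label{lem:runs}
There is $c_0>0$ such that the following holds for $\mu=\mu(\mathbf a)$ and $0<\nu\le c_0/n$. If $\mathbf a$ is accepted within $c_0/\nu$ steps, there is an infinite tight run. If $\mathbf a$ is not accepted, every loose run has fewer than $3/\nu$ terms.
\end{lem}
\begin{pf}
Choose $c_0$ so small that each sweep of the arc $\cos\chi\ge1/2$ contains at least $m(n+2)$ clock values. We also require each sweep of an arc $|\cos\chi|\le1/4$ to contain at least $(m+A)c_0/\nu+2$ values. After $m(n+2)$ or more consecutive visits to $\mathsf r$, registers bounded by $R_2$ have modulus at most $\Lambda^{n+2}R_2\le\Lambda^n/8$. By \eqref{eq:mu}, a visit to $\mathsf l$ then leaves encodings of $\mathbf a$ and of the empty word.

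In the accepting case, start with $\chi=-\pi/3$ and zero registers. Stay at $\mathsf r$ while $\cos\chi>1/4$. Execute $\mathsf l$ and an accepting walk while $|\cos\chi|\le1/4$. Wait at $\mathsf a$ until $\cos\chi>1/4$ again, and repeat. This run is tight.

The clock of a loose run with at least $3/\nu$ terms advances by at least $4\pi$, so it sweeps a whole arc $[-\pi/3,4\pi/3]$. The run therefore stays at $\mathsf r$ for $m(n+2)$ steps and later visits $\mathsf a$. Before the first such later visit, it passes through $\mathsf l$ and follows a program walk from start to final. If $\mathbf a$ is not accepted, that walk contains an illegal pop. The first one violates the bound $R_2$.
\end{pf}

The walks will be supplied by a periodically forced planar system. Let $\mathcal R$ be the ring of rational polynomials in $\cos\phi$, $\sin\phi$ and $\xi\in\R^2$. The next lemma is proved in Appendix~\ref{app:horseshoe}.

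\begin{lem}[Horseshoe]\label{lem:horseshoe}
There are a field $V\in\mathcal R^2$ and disjoint compact sets $Q_\sv\subset[-1,1]^2$, one for each control vertex, with two properties. The solution $\Xi_t(\xi)$ of $\dot\xi=V(t,\xi)$, starting at time $0$ from $\xi\in[-2,2]^2$, exists on $[0,2\pi]$. With $\Pi=\Xi_{2\pi}$, every sequence $(\sv_k)_{k\ge0}$ has a point $\xi$ with $\Pi^k(\xi)\in Q_{\sv_k}$ for all $k$.
\end{lem}

We now combine these parts into one flow, in which a single angle records whether the computation survives.

\begin{thm}[Torus flow]\label{thm:torus}
There is a field $f$ on $\T^9$, with last angle $\psi$, whose components are rational trigonometric polynomials depending affinely on $(\mu,\nu)$. For $\mu=\mu(\mathbf a)$ and $0<\nu\le c_0/n$, it has the following properties.
\begin{enumerate}
\item If $\mathbf a$ is accepted within $c_0/\nu$ steps, some forward orbit satisfies $\sin\psi\ge1/2$ throughout.
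\item If $\mathbf a$ is not accepted, every complete orbit satisfies $|\sin\psi|\le2e^{-1/\nu}$ outside a time interval of length $C/\nu$.
\end{enumerate}
\end{thm}
\begin{pf}
\emph{Step 1: driving the registers.} Take open sets $Q_\sv^+\supset Q_\sv$ with disjoint closures in $[-2,2]^2$. Let $\Gamma_\sv:[0,2\pi]\to\C^2$ be the pair of loops that Lemma~\ref{lem:monodromy} assigns to the maps at $\sv$. Define
\[
 \zeta^0(t,\Xi_t(\xi))=\Gamma_\sv(t),\qquad \xi\in\overline{Q_\sv^+},\quad 0\le t\le2\pi.
\]
This is a well-defined continuous function on a compact subset of $\T\times\R^2$. Indeed, each $\Xi_t$ is injective, so identifications occur only at $t\in\{0,2\pi\}$, where all loops agree. By the Stone--Weierstrass theorem, there are $\zeta_1,\zeta_2\in\mathcal R+i\mathcal R$ within $1/4$ of the two components of $\zeta^0$. Where $\zeta_1,\zeta_2\notin\{0,\pm1\}$, consider the system on $\T^2\times\R^2\times\C^2$ given by
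\begin{equation}\label{eq:skew}
 \begin{gathered}
 \dot\phi=1,\qquad\dot\chi=\nu,\qquad\dot\xi=V(\phi,\xi),\\
 \dot s_j=\bigl(is_j/\zeta_j+\varphi(\zeta_j)\bigr)\dot\zeta_j,\qquad j=1,2.
 \end{gathered}
\end{equation}
Here $\dot\zeta_j=\partial_\phi\zeta_j+D_\xi\zeta_j\,V$ belongs to $\mathcal R+i\mathcal R$.

A solution starting with $\phi=0$ and $\xi\in Q_\sv^+$ exists for time $2\pi$. The straight homotopy from the path $\zeta_j$ to the corresponding component of $\Gamma_\sv$ avoids $\{0,\pm1\}$ and keeps both endpoints in $\mathbb D$. Hence, over this period, the register values undergo exactly the maps at $\sv$.

Let $\mathcal S$ consist of the states with $\phi=0$ and $\|s\|_\infty\le R_1$ such that, for some edge $\sv\to\sv'$, we have $\xi\in Q_\sv$, $\Pi(\xi)\in Q_{\sv'}$, and $(\sv,\chi)$ satisfies \eqref{eq:tight}. Define $\mathcal S^+$ in the same way, using the sets $Q^+$, the bound $\|s\|_\infty<R_1+1$ and the loose clock conditions. Then $\mathcal S$ is compact, and $\mathcal S^+\supset\mathcal S$ is open in the section $\{\phi=0\}$. By \eqref{eq:radii} and Lemma~\ref{lem:horseshoe}, each infinite tight run is realized by an orbit whose section points all lie in $\mathcal S$. Conversely, consecutive section points in $\mathcal S^+$ define a loose run.

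Let $G$ be the union, over $(\mu,\nu)\in[0,1]^2$, of all orbit segments of duration $2\pi$ with both ends in $\mathcal S$. Continuous dependence makes $G$ compact. It meets the section only in $\mathcal S$.

\emph{Step 2: passing to a torus.} Put $\theta_1=\phi$ and $\theta_2=\chi$. Write the six real coordinates of $(\xi,s)$ as $\tan(\theta_k/2)=\sin\theta_k/(1+\cos\theta_k)$, for $3\le k\le8$. Multiply the field \eqref{eq:skew} by
\[
 \omega=\prod_{j=1}^2|\zeta_j^3-\zeta_j|^2\prod_{k=3}^8(1+\cos\theta_k)^p.
\]
For a large integer $p$, both $\omega$ and the resulting field extend to rational trigonometric polynomials on $\T^8$. The set $\{\omega>0\}$ is the domain of \eqref{eq:skew}, and the field is affine in $(\mu,\nu)$.

Choose $\omega_0>0$ with $\omega>\omega_0$ on $G$. Let $U$ be $\{\omega>\omega_0\}$ with the closed set $\{\phi=0\}\setminus\mathcal S^+$ removed. Then $U$ is open, contains $G$, and does not depend on $(\mu,\nu)$. Inside $U$ we have $\dot\phi>\omega_0$. Lemma~\ref{lem:runs} now gives a forward orbit in $G$ in case~1. In case~2, it shows that every orbit meets the complement $U^c$ during every time interval of length $\tau=C/\nu$.

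\emph{Step 3: recording failure.} Take a closed neighborhood $U'$ of $U^c$ that is disjoint from $G$. Speeds are bounded uniformly in $(\mu,\nu)\in[0,1]^2$. Hence there is $t_0>0$ such that an orbit meeting $U^c$ stays in $U'$ for the next $t_0$ time units. Choose a rational trigonometric polynomial $h\ge0$ on $\T^8$ with $h\le1/8$ on $G$ and $h\ge1+2/t_0$ on $U'$. The ninth equation is
\[
 \dot\psi=\sin\psi\,\bigl(h+\cos^2\psi-\tfrac14\bigr).
\]
The set $\sin\psi=0$ is invariant. Outside it, $b=\ln|\tan(\psi/2)|$ satisfies $|\sin\psi|=1/\cosh b$ and
\[
 \dot b=h+\tanh^2b-\tfrac14.
\]
Thus $\dot b\ge1/4$ whenever $|b|\ge1$. In particular, $\{b\ge-1\}$ and $\{b\ge1\}$ are forward invariant.

Along an orbit in $G$, we also have $\dot b<0$ at $b=0$. Starting at $\psi=\pi/2$ therefore keeps $b\in[-1,0]$, so $\sin\psi\ge1/\cosh1>1/2$. This proves claim~1.

In case~2, suppose that $|b|<1/\nu$ at some time. Within a further time $4/\nu$, we have $b\ge-1$. Within a further time $\tau+t_0$, the orbit spends $t_0$ consecutive time units in $U'$, where $\dot b\ge2/t_0$, so $b\ge1$. After another $4/\nu$, we have $b\ge1/\nu$ forever. The times with $|b|<1/\nu$ therefore lie in an interval of length $C/\nu$. At all other times, $|\sin\psi|\le2e^{-1/\nu}$.
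\end{pf}

\section{Energy exchange and attraction}\label{sec:exchange}
We lift $f$ to its Fourier modes, as in \cite{torres}. Let $\mathcal F$ be a box $[-p,p]^9\cap\mathbb Z^9$, $p\ge1$, containing the frequencies of $f$ for all $\mu,\nu$. Consider vectors $x=(x_k)_{k\in\mathcal F}$ with $x_{-k}=\overline{x_k}$. Their Euclidean coordinates are $x_0$ and the real and imaginary parts of one member of each pair $x_{\pm k}$, $k\ne0$. Put
\[
 u(\theta)=(e^{ik\cdot\theta})_{k\in\mathcal F},\qquad
 Z=\{ru(\theta):r\in\R,\ \theta\in\T^9\}.
\]
The norm $\|u(\theta)\|\ge1$ is constant. There are rational linear forms $\ell_j$, affine in $(\mu,\nu)$, with $\ell_j(u(\theta))=f_j(\theta)$ for $1\le j\le9$ and $\ell_0(u(\theta))=\sin\psi$.

To describe $Z$ by equations, define a quadratic map $q$ with complex components
\[
 q_{k,l}(x)=\epsilon_0(x_kx_l-x_0x_{k+l}),\qquad k,l,k+l\in\mathcal F.
\]
The rational $\epsilon_0>0$ is fixed so that $\|Dq(x)\|\le\|x\|/2$. Let $P_j$ multiply $x_k$ by $ik_j$. On the target space of $q$, let $P_j'$ multiply the $(k,l)$ component by $i(k_j+l_j)$. Both maps are skew-symmetric, and
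\begin{equation}\label{eq:equivariance}
 Dq(x)P_jx=P_j'q(x).
\end{equation}

\begin{lem}[Residual bounds]\label{lem:residual}
The zero set of $q$ is $Z$. For every $x$,
\begin{align}
 \|x\|\dist(x,Z)&\le C\|q(x)\|,\label{eq:error}\\
 \|x\|\,\|q(x)\|&\le C\|Dq(x)^\top q(x)\|.\label{eq:gradient}
\end{align}
\end{lem}
\begin{pf}
Clearly $q$ vanishes on $Z$. If $q(x)=0$, the components with $l=-k$ give $|x_k|=|x_0|$. So either $x=0$, or $k\mapsto x_k/x_0$ is multiplicative and has modulus one. Induction along lattice paths in $\mathcal F$ then gives $x=x_0u(\theta)$.

The set $Z\setminus\{0\}$ is an embedded manifold, since $r$ and $\theta$ are smooth functions of $x$ on it. A vector $v$ lies in $\ker Dq(u(0))$ exactly when $k\mapsto v_k-v_0$ is additive. Together with $v_{-k}=\overline{v_k}$, this means $v_k=v_0+ik\cdot\vartheta$ for a real vector $\vartheta$. Thus the kernel is the tangent space of $Z$. By \eqref{eq:equivariance} and homogeneity, the same holds at every $ru(\theta)\ne0$, and the singular values of $Dq$ there are $|r|$ times those at $u(0)$.

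Both inequalities are homogeneous, so let $\|x\|=1$. Near $Z$, write $x=\bar x+v$ with $\bar x$ a nearest point of $Z$. Then $v\perp\ker Dq(\bar x)$ and
\begin{align*}
 q(x)&=Dq(\bar x)v+O(\|v\|^2),\\
 Dq(x)^\top q(x)&=Dq(\bar x)^\top Dq(\bar x)v+O(\|v\|^2).
\end{align*}
Both norms are therefore comparable to $\|v\|$. Away from $Z$, compactness applies, because $x^\top Dq(x)^\top q(x)=2\|q(x)\|^2>0$.
\end{pf}

Let $y$ range over the target space of $q$, and let $w=w_1+iw_2\in\C$. Write $X=\|x\|^2$, $Y=\|y\|^2$ and $\rho=X+Y+|w|^2$. For a gain $K\ge1$, put
\begin{gather*}
 \eta=\nu^7/K^2,\qquad g=\eta+\nu^3w_1,\\
 S(x)=\nu\sum_{j=1}^9\ell_j(x)P_j,\qquad S'(x)=\nu\sum_{j=1}^9\ell_j(x)P_j'.
\end{gather*}
The hard systems are
\begin{equation}\label{eq:system}
 \begin{aligned}
 \dot x&=S(x)x-Dq(x)^\top y-gx,\\
 \dot y&=S'(x)y+2q(x)-y,\\
 \dot w&=\bigl(iK\ell_0(x)-\nu\bigr)w+\nu^3X.
 \end{aligned}
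\end{equation}
The terms containing $q$ are the coupling of \cite{source}. The mode $w$ drains energy from $x$ without changing its direction, and a large frequency $K\ell_0(x)$ suppresses this drain. Skew-symmetry and $Dq(x)x=2q(x)$ give
\begin{equation}\label{eq:energy}
 \dot E=\dot\rho/2=-\eta X-Y-\nu|w|^2.
\end{equation}
So \eqref{eq:system} is a damped system, with $\kappa=1/\eta$ when $\nu\le1$. Its dimension depends only on the program.

For any continuous function $g(t)$, the solutions of $\dot{\bar x}=S(\bar x)\bar x-g\bar x$ that start in $Z$ are $\bar x=ru(\theta)$, where
\begin{equation}\label{eq:cone}
 \dot r=-gr,\qquad\dot\theta=\nu rf(\theta).
\end{equation}
In particular, $\{x\in Z,\ y=0\}$ is invariant for \eqref{eq:system} and carries the torus flow up to a time change.

From now on we assume
\begin{equation}\label{eq:admissible}
 \mu=\mu(\mathbf a),\qquad0<\nu\le c_0/n,\qquad1\le K\le2^{1/\nu}.
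\end{equation}
We decrease $c_0$ whenever $\nu$ must be small. On the unit ball, $|g|\le2\nu^3$. An accepting computation keeps the drain suppressed at all times.

\begin{lem}[Slow trajectory]\label{lem:slow}
There is a constant $C_1$ such that, if $\mathbf a$ is accepted within $c_0/\nu$ steps, then $M_t\ge1-C_1\eta t$ for all $t\ge0$.
\end{lem}
\begin{pf}
Start with $y=0$, $w=0$ and a unit vector $x=ru(\theta)$, $r>0$, where $\theta$ is on the orbit of Theorem~\ref{thm:torus}(1). By \eqref{eq:cone}, we have $0<r\le1$ and $\sin\psi\ge1/2$ at all times. Abbreviate $\ell_0=\ell_0(x)=r\sin\psi$, and put
\[
 \lambda=\nu-iK\ell_0,\qquad w_*=\nu^3X/\lambda.
\]
Since $|\lambda|\ge Kr/2$ and $X\le Cr^2$, we have $|w_*|\le C\nu^3/K$. Moreover,
\[
 |\dot X/X|\le4\nu^3,\qquad
 |\dot\lambda/\lambda|\le|\dot\ell_0/\ell_0|\le|g|+2|\dot\psi|\le C\nu.
\]
Hence $|\dot w_*|\le C\nu^4/K$. The difference $w-w_*$ solves
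\[
 \tfrac d{dt}(w-w_*)=-\lambda(w-w_*)-\dot w_*,\qquad\operatorname{Re}\lambda=\nu.
\]
Therefore $|w-w_*|\le|w_*(0)|+\sup|\dot w_*|/\nu$, and $|w|\le C\nu^3/K$ for all $t$. Now \eqref{eq:energy} gives $-\dot\rho\le2\eta+C\nu^7/K^2\le C_1\eta$.
\end{pf}

The converse must cover every initial state. The next estimate shows that a trajectory retaining energy in $(x,y)$ approaches the invariant cone exponentially.

\begin{lem}[Attraction]\label{lem:attraction}
Let $W=4\|q(x)\|^2+\|y-2q(x)\|^2$. On the unit ball, $Y\le2W\le6$ and
\begin{equation}\label{eq:attraction}
 \dot W\le-\bigl(c(X+Y)-12\nu^3\bigr)W.
\end{equation}
\end{lem}
\begin{pf}
Write $J=Dq(x)$ and $\tilde y=y-2q$. We have $\|J\|\le1/2$ and $\|q\|\le X/4$. These give $W\le3$, and $Y\le2\|\tilde y\|^2+8\|q\|^2=2W$. By \eqref{eq:equivariance},
\begin{align*}
 \dot q&=S'q-JJ^\top(2q+\tilde y)-2gq,\\
 \dot{\tilde y}&=S'\tilde y-\tilde y+2JJ^\top(2q+\tilde y)+4gq.
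\end{align*}
In $\dot W$, the terms with $S'$ vanish and the terms $q^\top JJ^\top\tilde y$ cancel. Thus
\begin{align*}
 \dot W&=-16\|J^\top q\|^2-2\|\tilde y\|^2+4\|J^\top\tilde y\|^2\\
 &\quad-16g\|q\|^2+8g\,\tilde y^\top q\\
 &\le-16\|J^\top q\|^2-\|\tilde y\|^2+6|g|W.
\end{align*}
The bounds on $Y$ and $\|q\|$ give $(X+Y)W\le2\|\tilde y\|^2+6X\|q\|^2$. By \eqref{eq:gradient}, this is at most $C(\|\tilde y\|^2+16\|J^\top q\|^2)$.
\end{pf}

The torus flow runs at speed $O(\nu)$, so it separates nearby orbits more slowly than \eqref{eq:attraction} contracts them. Any trajectory that retains energy must therefore follow an exact computation.

\begin{lem}[Uniform decay]\label{lem:decay}
If $\mathbf a$ is not accepted, then $M_T\le\nu^{1/3}$ at $T=\nu^{-6}$.
\end{lem}
\begin{pf}
Suppose that a unit initial state has $\rho(T)>\nu^{1/3}$. Then $\rho>\nu^{1/3}$ on $[0,T]$. The $w$-equation gives $|w(t)|\le e^{-\nu t}+\nu^2$, so $X+Y\ge\nu^{1/3}/2$ on $[T/4,T]$. By Lemma~\ref{lem:attraction}, $W\le3\exp(-c\nu^{1/3}T)$ on $I=[T/2,T]$. With \eqref{eq:error}, we obtain on $I$
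\begin{equation}\label{eq:close}
 X\ge\nu^{1/3}/4,\qquad\|y\|+\dist(x,Z)\le e^{-c\nu^{1/3}T}.
\end{equation}

Let $\bar x=ru(\theta)$ solve \eqref{eq:cone}, with the function $g(t)$ of the given trajectory, starting at time $T/2$ from a point of $Z$ nearest to $x(T/2)$. On the ball of radius $2$, the map $x\mapsto S(x)x-gx$ has Lipschitz constant $C\nu$. As long as $\|\bar x\|\le2$, Gronwall's inequality gives
\[
 \|x-\bar x\|\le(1+T)\,e^{C\nu T-c\nu^{1/3}T}\le e^{-1/\nu}.
\]
This keeps $\|\bar x\|<2$, so the estimate holds on all of $I$. By \eqref{eq:close}, we have $c\nu^{1/6}\le|r|\le2$ there.

Thus $\theta$ follows an orbit of $f$, forward or backward, with time rescaled by a factor of at least $c\nu^{7/6}$. By Theorem~\ref{thm:torus}(2), we have $|\sin\psi|\le2e^{-1/\nu}$ outside an interval of length $C\nu^{-13/6}\le T/10$. Hence $I$ contains an interval $I'$ of length $T/5$ on which
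\[
 K|\ell_0(x)|\le CKe^{-1/\nu}\le C(2/e)^{1/\nu}\le\nu.
\]
On $I'$, the real part of the $w$-equation gives $\nu^3X\le\dot w_1+2\nu|w|$. By \eqref{eq:energy}, $\int_0^\infty|w|^2\,dt\le1/(2\nu)$. Integrating over $I'$ and using Cauchy--Schwarz, we find
\[
 \frac{\nu^{-8/3}}{20}\le\nu^3\!\int_{I'}X\,dt\le2+\sqrt{2\nu T}=2+\sqrt2\,\nu^{-5/2}.
\]
This is false for small $\nu$.
\end{pf}

\section{Inapproximability of dissipation estimates}
Applying the construction to one universal program fixes the dimension.

\begin{thm}[Tight inapproximability]\label{thm:main}
There are an integer $N$ and a constant $c>0$ such that the following statements hold for damped systems in dimension $N$ with coefficients of magnitude at most one. The horizon is binary in (a)--(c).
\begin{enumerate}
\item[(a)] For all fixed rationals $0<\beta_0<\beta_1<1$, the gap problem is NEXP-complete. Estimating $M_T$ within additive error $1/2-2^{-c\mathcal L}$, on inputs with $\mathcal L>1/c$, is NEXP-hard. So is estimating it within any fixed error below $1/2$.
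\item[(b)] For each fixed $0<\epsilon<1/2$, approximating $T_{1/2}$ or $1-M_T$ within factor $\kappa^{1/2-\epsilon}$ is NEXP-hard. The same holds for the factor $2^{c\mathcal L}$.
\item[(c)] For each task in (a) and (b), there is $c'>0$ such that every deterministic algorithm for it takes at least $2^{c'\mathcal L}$ steps on infinitely many inputs.
\item[(d)] If $T$ is an integer in unary, the gap problem in (a) is NP-complete.
\end{enumerate}
\end{thm}
\begin{pf}
Consider the language of triples $\langle\mathcal M,\mathbf b,t\rangle$, with $t$ in binary, such that the nondeterministic machine $\mathcal M$ accepts $\mathbf b$ within $t$ steps. It is NEXP-complete \cite{arora}. Fix a program that accepts exactly these triples, in time polynomial in $t$ and the length $n$ of the triple. Let $N$ be the dimension of its system \eqref{eq:system}. We may assume that $n$ is large.

Accepted words are accepted within $2^{O(n)}$ steps. Choose $\nu=2^{-an}$, with a fixed integer $a$ so large that $c_0/\nu$ exceeds both this bound and $n$. Put $T=\nu^{-6}$ and $K=\nu^{-k}$, with a fixed integer $k\ge0$. Then \eqref{eq:admissible} holds and $\kappa=\nu^{-7-2k}$. The instance is computable in polynomial time, and $\mathcal L=\Theta(n)$. By Lemmas~\ref{lem:slow} and~\ref{lem:decay}, accepted words give
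\begin{equation}\label{eq:yes}
 1-M_T\le C_1\nu^{-6}/\kappa,\qquad T_{1/2}\ge\kappa/(2C_1),
\end{equation}
and all other words give
\begin{equation}\label{eq:no}
 M_T\le\nu^{1/3},\qquad T_{1/2}\le\nu^{-6}.
\end{equation}
To bound the coefficients by one, divide the field by a fixed integer multiple of $K$ and multiply $T$ by the same number. This preserves $\kappa$ and $M_T$, and it scales both halving-time bounds equally.

For (a), take $k=0$. The two cases are $M_T\ge1-C_1\nu$ and $M_T\le\nu^{1/3}$. For small $c$, both $C_1\nu$ and $\nu^{1/3}$ are below $2^{-c\mathcal L}$, so comparing an estimate with $1/2$ decides acceptance. Lemma~\ref{lem:upper} gives membership.

For (b), the bounds \eqref{eq:yes} and \eqref{eq:no} separate both $T_{1/2}$ and $1-M_T$ by a ratio of at least $\nu^6\kappa/(2C_1)$. An $\alpha$-approximation decides acceptance whenever $\alpha^2$ is below this ratio. For $k=0$, the ratio is $1/(2C_1\nu)$, which exceeds $2^{2c\mathcal L}$ for small $c$. If $2\epsilon(7+2k)\ge7$, then $\kappa^{2\epsilon}\ge\nu^{-7}$, and the ratio exceeds $\kappa^{1-2\epsilon}$.

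For (c), the time hierarchy theorem \cite{arora} gives a language decidable in time $O(2^{3j})$, but not $O(2^j)$, on words of length $j$. It reduces to triples of length $O(j)$, and hence to instances with $\mathcal L=O(j)$. For small $c'$, an algorithm taking fewer than $2^{c'\mathcal L}$ steps on all but finitely many inputs would decide it in time $O(2^j)$.

For (d), a language in NP reduces to triples with polynomially bounded $t$. We keep the same program, take $K=1$, and let $1/\nu$ be a sufficiently large, polynomially bounded integer. Then $T$ is polynomially bounded. Lemma~\ref{lem:upper} gives membership in NP, because $H$ is bounded.
\end{pf}

\noindent\textit{Remark.} Both thresholds are sharp. The constant $1/2$ estimates $M_T$ with error $1/2$, and Lemma~\ref{lem:trivial} attains the exponent $1/2$ of $\kappa$. Supplying certificates does not help either. Both $E$ and the quartic $E+E^2$ are strict Lyapunov functions, with
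\[
 -\tfrac d{dt}(E+E^2)=(1+\|z\|^2)\sum_i\delta_iz_i^2.
\]
In dimension $N$, these functions and their sum-of-squares proofs add only $O(\mathcal L)$ bits to the input.

\section{Distance to loss of GAS}
The systems \eqref{eq:class} stay GAS under every energy-conserving change of $\mathcal B$. The distance studied in \cite{source} concerns the partially damped family
\begin{equation}\label{eq:family}
 \dot x=-Dq(x)^\top y,\qquad\dot y=2q(x)-y,
\end{equation}
where now $q(x)=(x^\top Q_jx)_j$ for arbitrary rational symmetric matrices $Q_j$. Put $\gamma(q)=\min_{\|x\|=1}\|q(x)\|$ and $B=\sum_j\|Q_j\|_F^2$.

We use the following facts from \cite[Thms.~2, 3, 5, 8, 11]{source}. System \eqref{eq:family} is GAS exactly when $\gamma(q)>0$, and $\gamma(q)$ is the Frobenius distance from $(Q_j)$ to the tuples that are not GAS. For $\gamma=\gamma(q)>0$,
\begin{equation}\label{eq:law}
 \frac1{16\gamma^2}\le T_{1/2}\le\frac{64(B+1)^2}{\min(\gamma,1/2)^2}.
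\end{equation}
A positive definite quartic $V_4$, with a sum-of-squares proof of $-\dot V_4\ge\frac12\|y\|^2+\frac32\|q(x)\|^2$, can be built in polynomial time. Deciding whether $\gamma(q)=0$ is $\exists\R$-complete.

We also use a case of the bound of Jeronimo, Perrucci and Tsigaridas \cite{jpt}. Suppose that an integer polynomial of degree at most four in $d\ge2$ variables, with coefficients bounded by $H$, is positive on the unit sphere. Then its minimum there is at least
\begin{equation}\label{eq:jpt}
 \bigl(2^{4-d/2}\max(H,2d+2)\,4^d\bigr)^{-d8^d}.
\end{equation}

Replacing the small radial term of \cite{source} by the standard repeated-squaring chain widens the gap to a double exponential. Estimates in the next theorem are output as $2^j$, with the integer $j$ in binary.

\begin{thm}[Distance]\label{thm:distance}
There is $c>0$ such that, for GAS systems \eqref{eq:family} of growing dimension supplied with $V_4$ and its proof, approximating $\gamma(q)$ or $T_{1/2}$ within factor $2^{2^{\mathcal L^c}}$ is $\exists\R$-hard.
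\end{thm}
\begin{pf}
Take an instance $q$ of the problem $\gamma(q)=0$, with integer coefficients, at least two variables and length $\ell$. Apply \eqref{eq:jpt} to $\|q\|^2$. This gives an integer $k_0=\Theta(\ell)$, computable from $\ell$, such that $\gamma(q)>0$ implies $\gamma(q)\ge\gamma_0:=2^{-2^{k_0}}$. Put $k=2k_0$. With new variables $t_0,\dots,t_k$ and the convention $t_{k+1}=0$, define
\[
 \widehat q=\bigl(q(x),\ t_0^2-\|x\|^2,\ (t_j^2-2t_0t_{j+1})_{j=0}^k\bigr).
\]
At a root, $t_k=0$, then successively $t_{k-1}=\dots=t_0=0$, and finally $x=0$. So the system for $\widehat q$ is GAS on every input, and the lower bound on $-\dot V_4$ is positive away from the origin.

If $q$ has a unit root $x$, choose $t_j=2^{1-2^j}$. The only nonzero component of $\widehat q$ is $t_k^2$, and $\|(x,t)\|^2\ge2$. Hence $\gamma(\widehat q)\le2^{-2^k}$.

Otherwise, let $(x,t)$ be a unit vector, and put $X=\|x\|^2$ and $\varrho=\|\widehat q(x,t)\|$. Then $t_0^2\le X+\varrho$ and $\gamma_0X\le\varrho$. Summing the chain components and using $2|t_0t_j|\le2t_0^2+t_j^2/2$ gives
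\[
 1-X\le(k+1)\varrho+2kt_0^2+(1-X)/2.
\]
Therefore $1\le(4k+1)X+(6k+2)\varrho$, and $\gamma(\widehat q)\ge\gamma_0/(10k+3)$.

For $\widehat q$ we have $B\le2^{O(\ell)}$. By \eqref{eq:law}, for large $\ell$ the two cases separate both $\gamma(\widehat q)$ and $T_{1/2}$ by a ratio above $2^{2^{k-1}}$. The input length, including the certificate, is polynomial in $k$. For small $c$ we thus have $\mathcal L^c<k-2$, and the squared approximation factor is below this ratio.
\end{pf}

\section{Conclusion}
For damped quadratic systems with a binary horizon, deciding a gap in the retained energy is NEXP-complete, already in one fixed dimension. No method, including convex hierarchies \cite{fantuzzi}, can estimate $M_T$ in polynomial time on all such systems within a fixed error below $1/2$. Nor can one improve the exponent of $\kappa$ in the elementary halving-time estimate.

\noindent\textbf{Future work.} The least dimension in which Theorem~\ref{thm:main} holds is unknown. Our reduction uses exact algebraic identities among the coefficients, and we do not prove an analogue of the perturbation result \cite[Thm.~15]{source}. We also leave open whether additive estimation is NEXP-hard within the family \eqref{eq:family} itself.

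\appendices
\section{Integration from a guessed initial state}\label{app:upper}
We prove Lemma~\ref{lem:upper} by the usual Taylor method; compare \cite{bgp}. Divide the field $F$ by $H$ and replace $T$ by $HT$. On the complex ball of radius $3$, we then have $\|F\|\le9$ and $\|DF\|\le6$. A solution starting in the ball of radius $2$ is therefore holomorphic and bounded by $3$ for $|t|<1/9$. Its Taylor coefficients satisfy $\|z_k\|\le3\cdot9^k$ and
\[
 (k+1)z_{k+1}=\sum_{j=0}^k\mathcal B(z_j,z_{k-j})-\Delta z_k,
\]
where $\mathcal B(\cdot,\cdot)$ is a rational bilinear map with $\mathcal B(z,z)=\mathcal B(z)$. If $Q$ is a common denominator of this map, $\Delta$ and $z_0$, induction shows that $k!\,Q^{2k+1}z_k$ is integral. So the first $p$ coefficients can be computed exactly in time polynomial in $p$ and the size of the data.

Use $s=\lceil18T\rceil$ equal steps, each of order $p$, and round each result to the grid $(2^{-p}/N)\mathbb Z^N$. One step adds an error of at most $4\cdot2^{-p}$. Real balls centered at zero are forward invariant, so the flow is $e^{6t}$-Lipschitz on the ball of radius $2$.

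Guess a grid point within $2^{-p}$ of the unit sphere. Its computed endpoint is within $4(s+1)e^{6T}2^{-p}$ of the true endpoint from any unit vector within $2^{-p}$ of the guess. Some $p=O(T+\mathcal L)$ makes this error less than $(\beta_1-\beta_0)/10$, which also keeps all iterates in the ball of radius $2$. Accept if the computed squared norm exceeds $(\beta_0+\beta_1)/2$. Some guess is accepted when $M_T\ge\beta_1$, and none is accepted when $M_T\le\beta_0$.

\section{A polynomial horseshoe}\label{app:horseshoe}
We prove Lemma~\ref{lem:horseshoe} by the standard crossing argument. Choose disjoint nondegenerate closed intervals $I_\sv\subset[-1/2,1/2]$, and put $Q_\sv=I_\sv\times[-1,1]$. Take a polynomial $p$ that equals $-3$ at each left endpoint and $3$ at each right endpoint. The map
\[
 \Pi_0(\xi)=\bigl(p(\xi_1)-\xi_2,\ \xi_1\bigr)
\]
is a quarter turn followed by a shear. Performing these in successive half-periods makes $\Pi_0$ the period map of a smooth $2\pi$-periodic field. Approximate that field uniformly by $V\in\mathcal R^2$ on a compact neighborhood of its trajectories from $[-2,2]^2$. By Gronwall's inequality, a close enough approximation has solutions on $[0,2\pi]$ and satisfies $\|\Pi-\Pi_0\|<1/2$ on $[-2,2]^2$.

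Call a path in $[-1,1]^2$ a \emph{crossing} if it joins the left and right sides. For each $\sv$, a crossing has a subpath in $Q_\sv$ joining the two vertical sides of $Q_\sv$. The image of this subpath under $\Pi$ has second coordinate in $(-1,1)$. Its first coordinate is below $-1$ at one end and above $1$ at the other. So the image contains a crossing. By induction, every finite sequence of vertices is realized by some point. The sets of points realizing the prefixes of an infinite sequence are compact, nonempty and nested, so they have a common point.

\end{document}
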